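\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Expc}{\mathbb E}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\dH}{\mathsf{d_H}}
\newcommand{\Pn}{\Pi^{\natural}}
\newcommand{\bn}{\beta^{\natural}}
\newcommand{\ml}{\mathsf{ML}}
\newcommand{\Pj}{\mathsf P_{\mathrm{joint}}}
\newcommand{\Pp}{\mathsf P_{\mathrm{perm}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Inv}{Inv}
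\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Sparse Recovery with Shuffled Labels:\\ The Exact Minimax Probability of Success}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the model $y=\Pn X\bn+w$, where $X$ is an $n\times p$ Gaussian matrix, $\bn$ is $k$-sparse, $\Pn$ is an unknown permutation, and $w$ is Gaussian noise of variance $\sigma^2$. Zhang and Li located the signal-to-noise ratio ($\snr$) needed to recover $\Pn$ and $\supp(\bn)$ up to a constant factor in the exponent. We compute the minimax probability of success itself, up to $o(1)$. We assume $k=o(n)$ and a mild bound on $\log p$, but not $n\gtrsim k\log p$.

Put $N=\binom pk$, and suppose the nonzero entries have magnitude at least $a\sigma\gtrsim\sigma$. Joint recovery is impossible below either of the thresholds $\snr=(n!\,N)^{2/(n-k)}$ and $1+ka^2=N^{2/(n-k)}$. Above both, its minimax probability is $\exp(-n^2/(2\pi\sqrt{\snr}))$. Each threshold is sharp to a factor $1+o(1)$ whenever the other is exceeded by a diverging factor.

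With no assumption on the magnitudes, the minimax probability of recovering the permutation is $\exp(-n^2N^{1/(n-k)}/(2\pi\sqrt{\snr}))$. Both probabilities are attained by exhaustive-search estimators that do not know $\sigma$.
\end{abstract}

\section{Introduction}

We study sparse recovery from measurements that arrive in an unknown order,
\[
y=\Pn X\bn+w .
\]
The observer is given the responses $y\in\RR^n$ and the design $X\in\RR^{n\times p}$. The permutation matrix $\Pn$, the $k$-sparse signal $\bn$ and the noise $w$ are hidden. Such data arise when two files on the same individuals have to be linked without a common identifier.

For a Gaussian design, \citet[Theorems 1 and 4]{ZL} proved that the \emph{maximum likelihood} (ML) estimator recovers $(\Pn,\supp(\bn))$ when
\[
n\gtrsim k\log p,\qquad \log\snr\gtrsim\log n+\frac kn\log\frac{ep}k,\qquad \min_{i\in\supp(\bn)}|\bn_i|\gtrsim\sigma ,
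\]
and that the second condition is necessary up to its constant. That constant sits in the exponent. When $n\gtrsim k\log p$, their lower bound rules out an $\snr$ of order $n$, while their analysis of the ML estimator asks for $\snr\ge n^{148}$. We close this gap, determine the probability of success throughout the transition, and continue to sample sizes far below $k\log p$.

\medskip\noindent\textbf{Related work.}
For signals without sparsity, \citet{UHV} treat the noiseless problem, and \citet{PWC} show that permutation recovery requires a polynomially large $\snr$. Algorithms are given by \citet{HSS} and \citet{SB}. The closest result to ours is that of \citet{LWX}: if $p=o(n)$, the ML estimator recovers the permutation when $\snr\ge n^{4+\epsilon}$, and the exponent $4$ is optimal. It covers neither $p>n$ nor the critical window. \citet{GWX} study detection, including a sparse version, and estimation of the signal, at noise levels where the permutation cannot be recovered.

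When the signal is known, the problem is a one-dimensional planted matching. Its critical scale $\snr\asymp n^4$ is due to \citet{KNW} and \citet{WWXY}. \citet{DLMS} obtain a Poisson limit for the errors in a related one-dimensional model. The cost of learning a nuisance parameter inside a critical window is studied, for group labels, in arXiv:2612.42832.

When the permutation is known, \citet{WWR} give necessary conditions for support recovery that resemble our condition on $a$. \citet{RXZ} prove an all-or-nothing transition for binary signals by a conditional moment method, which inspired our lower bounds. \citet{Ver} shows that the estimation error grows exponentially in $k\log(p/k)/n$, and \citet{GGWM} find the sharp constant when this ratio vanishes. We need statements of these kinds in particular forms and prove them as lemmas. Our claims of novelty concern the shuffled model only.

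\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We find the limiting minimax probability of recovering $(\Pn,\supp(\bn))$. The conditions of \citet{ZL} are replaced by an explicit transition at $\snr\asymp n^4$ and two thresholds with exact constants. For example, if $p$ is polynomial in $n$, $k=o(n)$ and the nonzero entries are $\gtrsim\sigma$ in magnitude, then joint recovery is possible if and only if $\snr/n^4\to\infty$.

\item We find the limiting minimax probability of recovering $\Pn$, exactly or up to any fixed number of mismatches, over all $k$-sparse signals. Here the critical $\snr$ is larger than for a known signal by exactly the factor $\binom pk^{2/(n-k)}$. Coefficients that are too weak to be located act as additional noise.
\end{itemize}

\noindent\textbf{Notations.}
Limits are taken as $n\to\infty$, and all model parameters may depend on $n$. The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to one. Terms written $o(\cdot)$ are deterministic. The norm $\|\cdot\|$ is Euclidean. We write $X_S$ for the columns in $S$, and $X^{\cI},y^{\cI}$ for the rows in $\cI$. The $i$th row of $X$ is $x_i^\top$. The Hamming distance $\dH$ counts the indices on which two permutations differ. The letter $\pi$ always denotes $3.14\ldots$

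\section{Problem Statement}

The entries of $X$ are i.i.d.\ $\cN(0,1)$, and $w\sim\cN(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. For $1\le k\le p$ put
\[
N=\binom pk,\qquad \Lambda=N^{2/(n-k)},\qquad \Gamma=(n!\,N)^{2/(n-k)} .
\]
We assume throughout that
\begin{equation}\label{eq:A}
k=o(n),\qquad \log p=o(n),\qquad \log N=o(n^{3/2}).
\end{equation}
Then $(n/e)^2\le\Gamma/\Lambda\le n^{2+o(1)}$ and $\log\Gamma=o(n)$. The condition on $\log p$ is used only in the lower bounds. We consider two classes of signals,
\begin{align*}
\cB(\snr)&=\{\beta:\ \|\beta\|_0\le k,\ \|\beta\|^2\ge\snr\cdot\sigma^2\},\\
\cB(\snr,a)&=\{\beta\in\cB(\snr):\ \|\beta\|_0=k,\ |\beta_i|\ge a\sigma\text{ for all }i\in\supp(\beta)\}.
\end{align*}
For the second class we assume $a\ge a_0$ for a constant $a_0>0$, as do \citet{ZL}. We also assume $ka^2\le\snr$, since raising $\snr$ to $ka^2$ does not change that class. The minimax probabilities of success are
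\begin{align*}
\Pj&=\sup_{\widehat\Pi,\widehat S}\ \inf_{\Pn,\ \bn\in\cB(\snr,a)}\Prob\big(\widehat\Pi=\Pn,\ \widehat S=\supp(\bn)\big),\\
\Pp(D)&=\sup_{\widehat\Pi}\ \inf_{\Pn,\ \bn\in\cB(\snr)}\Prob\big(\dH(\widehat\Pi,\Pn)\le D\big).
\end{align*}
To describe them, define
\[
\rho_1=\frac{\snr}{\Gamma},\qquad \rho_2=\frac{1+ka^2}{\Lambda},\qquad
F_D(x)=\Prob\Big(\mathrm{Poisson}\Big(\frac{n^2}{2\pi\sqrt x}\Big)\le\frac D2\Big).
\]

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(a)] If $\limsup\min(\rho_1,\rho_2)<1$, then $\Pj\to0$. If $\liminf\min(\rho_1,\rho_2)>1$ and $\max(\rho_1,\rho_2)\to\infty$, then
\begin{equation}\label{eq:joint}
\Pj=\exp\Big(-\frac{n^2}{2\pi\sqrt{\snr}}\Big)+o(1).
\end{equation}
\item[(b)] For every fixed $D\ge0$ and every sequence $\snr$, we have $\Pp(D)=F_D(\snr/\Lambda)+o(1)$. In particular,
\[
\Pp(0)=\exp\Big(-\frac{n^2}{2\pi\sqrt{\snr}}\binom pk^{1/(n-k)}\Big)+o(1).
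\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\log N=O(n)$, as in \citet{ZL}, or that $p\le n^C$. Then $\Lambda=n^{o(1)}$ and $\liminf\rho_2>1$, and $\rho_1\to\infty$ whenever $\snr\gtrsim n^4$. Together with Theorem~\ref{thm:lbjoint} below, this gives \eqref{eq:joint} for every $\snr$. If $k\log(p/k)/n\to\alpha<\infty$, part (b) reads $\Pp(0)=\exp(-e^{\alpha}n^2/(2\pi\sqrt{\snr}))+o(1)$.
\end{remark}

\begin{remark}
With fewer samples, the two problems have different exponents. Let $\log N\sim\theta n\log n$. The critical value of $\log\snr/\log n$ is $\max(4,2+2\theta)$ for joint recovery with $ka^2=\snr$. It is $4+2\theta$ for permutation recovery over all sparse signals.
\end{remark}

Table~\ref{tab:map} lists the results that together prove Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Joint recovery & Permutation recovery\\
\midrule
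Impossibility & Theorem~\ref{thm:lbjoint} & Theorem~\ref{thm:lbperm}\\
ML estimator & Theorem~\ref{thm:mlsupp} & Theorem~\ref{thm:mlloc}\\
Optimal estimator & Corollary~\ref{cor:joint} & Theorem~\ref{thm:alg}\\
\bottomrule
\end{tabular}
\caption{The parts of Theorem~\ref{thm:main}.}\label{tab:map}
\end{table}

\section{Statistical Lower Bounds}\label{sec:lb}

The bounds of this section hold even for estimators that know $\sigma$, $\snr$ and $a$. They are proved in Appendix~\ref{app:lb}.

\subsection{Lower bound for joint recovery}

\begin{theorem}\label{thm:lbjoint}
We always have $\Pj\le F_0(\snr)+o(1)$. If $\limsup\min(\rho_1,\rho_2)<1$, then $\Pj\to0$.
\end{theorem}

The first bound reflects pairs of responses whose order is reversed by the noise. The threshold $\rho_1=1$ refines the coding picture of \citet{PWC} and \citet{ZL}. There are $n!\,N$ messages, and the unknown coefficients use up $k$ of the $n$ coordinates. The remaining coordinates carry about $\frac{n-k}2\log\snr$ nats. The threshold $\rho_2=1$ is the same count for a signal with one large entry and $k-1$ entries of size about $a\sigma$.

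\subsection{Lower bound for permutation recovery}

\begin{theorem}\label{thm:lbperm}
For every fixed $D$, we have $\Pp(D)\le F_D(\snr/\Lambda)+o(1)$.
\end{theorem}

The hard signal has one large entry and $k-1$ weak entries of total energy just below $(\Lambda-1)\sigma^2$. The weak entries cannot be located. On the few samples whose order is in doubt, we show that their contribution is close in total variation to independent Gaussian noise. The effective noise variance is therefore almost $\Lambda\sigma^2$.

\section{The Maximum Likelihood Estimator}\label{sec:ml}

Minimizing over the coefficients first, we write the ML estimator as
\begin{equation}\label{eq:ml}
(\widehat\Pi_{\ml},\widehat S_{\ml})\in\argmin_{\Pi,\ |S|=k}\ \dist(\Pi^\top y,\spn X_S).
\end{equation}
The guarantees in this section and the next hold for any choice of minimizer. They are uniform over $\Pn$ and over the stated class of signals.

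\subsection{Approximate unshuffling}

\begin{theorem}\label{thm:mlloc}
Let $\bn\in\cB(\snr)$. If $\liminf\rho_1>1$ and $\snr/(n^2\Lambda)\to\infty$, then w.h.p.
\[
\big\|(\widehat\Pi_{\ml}-\Pn)^\top y\big\|\le3\sqrt{\Lambda/\snr}\ \|y\| .
\]
\end{theorem}

\subsection{Recovery of the support}

\begin{theorem}\label{thm:mlsupp}
Let $\bn\in\cB(\snr,a)$ with $\snr\gtrsim n^4$. If $\liminf\min(\rho_1,\rho_2)>1$ and $\max(\rho_1,\rho_2)\to\infty$, then $\widehat S_{\ml}=\supp(\bn)$ w.h.p.
\end{theorem}

\begin{proof}[Proof outline]
A loss of $C^n$ in a union bound would change the thresholds by a constant factor, so all counts must be accurate to $e^{o(n)}$. Earlier analyses group permutations by Hamming distance or cycle type. We group them by the angle through which they turn the response vector. For angles much larger than $1/n$, we count them by comparing a random rearrangement of the responses with a fresh Gaussian vector. For angles much smaller than $1/n$, there are only $e^{o(n)}$ of them. The remaining angles are excluded using whichever of $\rho_1,\rho_2$ diverges. Both theorems are proved in Appendix~\ref{app:ml}.
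\end{proof}

\section{Optimal Estimator}\label{sec:alg}

To reach the optimal probability, we set aside the responses that are nearly tied. We estimate the signal from the other samples and use the estimate to resolve the ties.

\subsection{Permutation recovery}

The procedure is Algorithm~\ref{alg}. Its parameters depend only on $(n,p,k)$:
\begin{gather}
\chi=\frac k2\log\frac{en}k,\qquad
\delta(m)=3\sqrt{\frac{k+1}n}+9\sqrt{\frac mn\log\frac{en}m},\label{eq:chi}\\
L=\Big(\frac{n^{3/2}}{n+\log N}\Big)^{1/4},\qquad m=\lceil L^2\sqrt n\rceil,\qquad \delta=\delta(m),\notag\\
\kappa=\frac{1+\delta}{1-\delta},\qquad \vartheta=(ne^{\chi}N)^{1/(n-m-k)},\qquad \Lambda'=\kappa^2\vartheta^2 .\notag
\end{gather}
By \eqref{eq:A} we have $\chi=o(n)$, $L\to\infty$, $m=o(n)$ and $m\log N=o(n^2)$. Hence $\delta\to0$ and $\Lambda'=(1+o(1))\Lambda$.

\begin{algorithm}[h]
\caption{Hold-out estimator.}\label{alg}
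\begin{itemize}
\item \textbf{Input:} $y$, $X$ and $k$.

\item \textbf{Stage I: Coarse matching.} Solve \eqref{eq:ml} and put $\bar y=\widehat\Pi_{\ml}^\top y$. Let $\cJ$ be the set of $i$ such that $|\bar y_i-\bar y_j|\le Ln^{-2}\|y\|$ for some $j\ne i$. Let $\cI$ be its complement.

\item \textbf{Stage II: Signal estimation.} Consider triples $(S,b,\varsigma)$ with $|S|=k$, $\supp(b)\subseteq S$ and $\varsigma>0$. Call a triple \emph{admissible} if
\begin{equation}\label{eq:adm}
1-\delta\le\frac{\|\bar y^{\cI}-X^{\cI}v\|^2}{n(\varsigma^2+\|b-v\|^2)}\le1+\delta
\quad\text{for all $v$ supported on $S$.}
\end{equation}
Call an admissible triple \emph{dominant} if
\begin{equation}\label{eq:dom}
\|b-b'\|^2\le(\Lambda'-1)(\varsigma^2+\varsigma'^2)
\end{equation}
for every admissible $(S',b',\varsigma')$ with $\varsigma'\le\varsigma$. Let $\widetilde\beta$ be the point of least norm such that $\|\widetilde\beta-b\|^2\le(\Lambda'-1)\varsigma^2$ for all dominant triples.

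\item \textbf{Stage III: Sorting.} Keep the ML matching on $\cI$. Reassign the responses $\bar y^{\cJ}$ to the rows in $\cJ$ so that they are ordered like the numbers $x_i^\top\widetilde\beta$.

\item \textbf{Output:} the resulting permutation $\widehat\Pi$.
\end{itemize}
\end{algorithm}

The point $\widetilde\beta$ always exists (Lemma~\ref{lem:est}), and it need not be sparse. When several supports explain the data equally well, it lies between the corresponding fits.

\begin{theorem}\label{thm:alg}
Let $\bn\in\cB(\snr)$ and fix $D$. The output of Algorithm~\ref{alg} satisfies
\[
\Prob\big(\dH(\widehat\Pi,\Pn)\le D\big)\ge F_D(\snr/\Lambda)-o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. With Theorem~\ref{thm:lbperm}, this establishes Theorem~\ref{thm:main}(b).

\subsection{Joint recovery}

\begin{corollary}\label{cor:joint}
Let $\bn\in\cB(\snr,a)$, $\liminf\min(\rho_1,\rho_2)>1$ and $\max(\rho_1,\rho_2)\to\infty$. Compute $\widehat S_{\ml}$, and then run Algorithm~\ref{alg} on the columns in $\widehat S_{\ml}$ alone. This recovers $(\Pn,\supp(\bn))$ with probability at least $F_0(\snr)-o(1)$.
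\end{corollary}

\begin{proof}
The claim is trivial along subsequences with $\snr/n^4\to0$, so assume $\snr\gtrsim n^4$. By Theorem~\ref{thm:mlsupp}, w.h.p.\ the support is correct, and the permutation is then the output of Algorithm~\ref{alg} on $(y,X_{\supp(\bn)})$. That instance has $p=k$ and $\Lambda=1$. Apply Theorem~\ref{thm:alg} to it.
\end{proof}

With Theorem~\ref{thm:lbjoint}, this establishes Theorem~\ref{thm:main}(a).

\section{Conclusion}

We have computed the limiting minimax probability of success in sparse recovery with shuffled labels. Above the two support thresholds, the permutation is as easy to find as if the signal were known. Over all sparse signals, not knowing the support multiplies the noise variance by $\binom pk^{2/(n-k)}$.

Some questions remain. The results are asymptotic, and the estimators take exponential time. Part (a) of Theorem~\ref{thm:main} does not treat the boundary $\min(\rho_1,\rho_2)\to1$. Nor does it treat the case where $\snr\gtrsim n^4$ and both ratios exceed one but stay bounded, which can occur only if $\log N\ge(1-o(1))n\log n$. Part (b) has no such exceptions.

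\appendix

\section{Proofs of the Lower Bounds}\label{app:lb}

In all appendices $n$ is large, and we pass to subsequences when we distinguish cases. In this appendix $\sigma=1$.

\subsection{The hidden-signal model}

Let $(k_0,p_0)$ be $(k,p)$ or $(k-1,p-1)$, with $k_0\ge1$. Let $n-O(1)\le n_0\le n$, and let $E\gtrsim1$ satisfy $\log(1+E)=o(n)$. Put
\[
\eta=k/n,\qquad a_*=\sqrt{E/k_0},\qquad \tau^2=1+(1+\eta)^2E .
\]
The vector $u\in\RR^{p_0}$ has a uniformly random support $U$ of size $k_0$. Its nonzero entries are i.i.d.\ uniform on $[a_*,(1+\eta)a_*]$. One observes an $n_0\times p_0$ standard Gaussian matrix $X$ and $f=Xu+w$.

Under the \emph{reference law}, $f\sim\cN(0,\tau^2I)$ is independent of $X$. For $|S|=k_0$, let $Z_S(X,f)$ be the likelihood ratio of the model conditioned on $U=S$ with respect to the reference law.

We use two priors on $\bn$.
\begin{itemize}
\item[(P0)] The signal is fixed and has $k$ nonzero entries, all equal to $\sqrt{\snr/k}$. For this prior we set $\tau=1$.
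\item[(P1)] The signal is $(\sqrt{\snr},u)$, where $(k_0,p_0)=(k-1,p-1)$ and $1+E\le(1-c)\Lambda$ for a constant $c>0$.
\end{itemize}
Since $\log N\le k\log p=o(kn)$, the condition $\liminf\Lambda>1$ forces $k\to\infty$.

\subsection{Proof of Theorem~\ref{thm:lbjoint}}

\begin{proof}
\textbf{Step I: the general bound.}
If $\snr\gtrsim n^4$, apply Lemma~\ref{lem:pairs} with (P0). If $\snr/n^4\to0$, note that $\Pj$ is nondecreasing in $\snr$. It is therefore at most $F_0(cn^4)+o(1)$ for every $c>0$, so it tends to zero.

\smallskip\noindent\textbf{Step II: the case $\rho_1\le1-c$.}
We use the converse argument of \citet{VH}. Let $\Pn$ be uniform, and let $\bn=u$ with $(n_0,k_0,p_0,E)=(n,k,p,\snr)$. This signal lies in $\cB(\snr,a)$.

The message $(\Pn,U)$ is uniform on $n!\,N$ values. Its likelihood ratio with respect to the reference law is $Z_U(X,\Pi^{\natural\top}y)$. By Lemma~\ref{lem:dens} with $S=U$, this ratio is w.h.p.\ at most $R=(1+\snr)^{(n-k)/2}e^{2\gamma n+o(n)}$. The reference probabilities of outputting the different messages sum to at most one. Hence the probability of success is at most
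\[
o(1)+\frac{R}{n!\,N}=o(1)+\Big(\frac{1+\snr}{\Gamma}\Big)^{(n-k)/2}e^{2\gamma n+o(n)} .
\]
Since $\Gamma\to\infty$, this tends to zero for a small enough constant $\gamma$.

\smallskip\noindent\textbf{Step III: the case $\rho_2\le1-c$.}
Here $\Lambda\ge1+a_0^2$, so $k\to\infty$. Take $\Pn=I$ and (P1) with $E=(k-1)a^2$. The signal lies in $\cB(\snr,a)$. Subtracting the contribution of the first column leaves the hidden-signal model. Let $U'$ be a posterior sample of $U$. By Cauchy--Schwarz, any estimator finds $U$ with probability at most $\Prob(U'=U)^{1/2}$. This tends to zero by Lemma~\ref{lem:overlap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbperm}}

\begin{proof}
By monotonicity in $\snr$, as in Step I above, we may assume $\snr\gtrsim n^4\Lambda$. If $\Lambda\to1$, apply Lemma~\ref{lem:pairs} with (P0). If $\liminf\Lambda>1$, apply it with (P1) and $1+E=(1-c)\Lambda$, for a small constant $c$. Then $\tau^2=(1-c+o(1))\Lambda$, so $\Pp(D)\le F_D(\snr/\Lambda)+O(c)+o(1)$. Let $c\to0$.
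\end{proof}

\subsection{Supporting lemmas for Section~\ref{sec:lb}}

\begin{lemma}\label{lem:dens}
Fix $\gamma\in(0,1/2)$. Let $\cG$ be the event that all singular values of $[X_U,w]$ lie between $(1-\gamma)\sqrt n$ and $(1+\gamma)\sqrt n$. Then $\Prob(\cG^c)\le e^{-c_\gamma n}$. On $\cG$, every $S$ with $|S\cap U|=xk_0$ satisfies
\[
\Expc[Z_S\mid u,X_U,w]\le(1+E)^{x(n-k)/2}\,e^{2\gamma n+o(n)} .
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:sv}. Put $A=S\cap U$, $\ell=|A|$ and $\nu^2=1+(1-x)E$.

The numerator of $Z_S$ is the $\cN(Xu',I)$ density at $f$, averaged over $u'$ drawn from the prior on $S$. Averaging over $X_{S\setminus U}$ turns it into the $\cN(X_Au'_A,\tilde\nu^2I)$ density, where $\tilde\nu^2=1+\|u'_{S\setminus U}\|^2\in[\nu^2,(1+\eta)^2\nu^2]$. Bound the density of $u'_A$ by $(\eta a_*)^{-\ell}$ and integrate over $\RR^\ell$. The averaged numerator is then at most
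\[
(\eta a_*)^{-\ell}\det(X_A^\top X_A)^{-1/2}(2\pi\nu^2)^{-(n_0-\ell)/2}
\exp\Big(-\frac{\dist(f,\spn X_A)^2}{2(1+\eta)^2\nu^2}\Big).
\]
On $\cG$ we have
\[
\det(X_A^\top X_A)\ge(n/4)^\ell,\qquad \dist(f,\spn X_A)^2\ge(1-\gamma)^2n\nu^2,\qquad \|f\|^2\le(1+\gamma)^2n\tau^2 .
\]
Divide by the reference density and use $\tau\ge\nu$. This gives
\[
\Expc[Z_S\mid u,X_U,w]\le\Big(\frac\tau\nu\Big)^{n-\ell}\Big(\frac{C\tau}{\eta a_*\sqrt n}\Big)^{\ell}e^{2\gamma n+o(n)} .
\]
Since $a_*\sqrt n\ge\sqrt E\gtrsim\tau$, the middle factor is at most $(C'n/k)^k=e^{o(n)}$.

For the first factor, $\tau^2/\nu^2\le(1+\eta)^2Q$ with $Q=(1+E)/(1+(1-x)E)$. Concavity of the logarithm gives $Q\le(1+E)^x$. Also $Q^{1-x}\le(1-x)^{-(1-x)}\le e$. Writing $n-\ell=(n-k_0)+(1-x)k_0$, we obtain
\[
Q^{(n-\ell)/2}\le(1+E)^{x(n-k_0)/2}e^{k}\le(1+E)^{x(n-k)/2}e^{o(n)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:overlap}
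Take the parameters of (P1). Let $u'$ be a sample from the posterior of $u$ given $(X,f)$, with support $U'$. For every fixed $x_0\in(0,1)$ there is $c'>0$ such that $\Prob(|U\cap U'|\ge x_0k_0)\le e^{-c'n}$.
\end{lemma}

\begin{proof}
Let $Z$ be the average of $Z_S$ over all $S$. Let $Z^+$ be the same average with the terms $|S\cap U|<x_0k_0$ replaced by zero. The probability in question is $\Expc[Z^+/Z]$. Because $Z$ is the likelihood ratio of the data, $\Prob(Z\le e^{-\gamma n})\le e^{-\gamma n}$.

The fraction of sets $S$ with $|S\cap U|=xk_0$ is at most
\[
2^k(k/p)^{x(k-1)}\le p\,(2e)^kN^{-x}=e^{o(n)}\Lambda^{-x(n-k)/2},
\]
where we used $N\le(ep/k)^k$. For a small enough constant $\gamma$, Lemma~\ref{lem:dens} now gives
\[
\Expc[Z^+1_{\cG}]\le(1-c)^{x_0(n-k)/2}e^{2\gamma n+o(n)}\le e^{-2\gamma n}.
\]
Therefore $\Expc[Z^+/Z]\le\Prob(\cG^c)+2e^{-\gamma n}$.
\end{proof}

\begin{lemma}\label{lem:tv}
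Take the parameters of (P1) with $n$ samples $(x_i,f_i)$, and fix $q$. Replacing $q$ prescribed responses $f_i$ by independent $\cN(0,\tau^2)$ variables changes the law of $(X,f)$ by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
Condition on the other $n_0=n-q$ samples. Consider the $\chi^2$-divergence of the conditional law of the $q$ samples from their reference law. Its expectation is $\Expc[H(u,u')^q]-1$. Here $u,u'$ are two conditionally independent posterior samples, so they have the joint law in Lemma~\ref{lem:overlap}. The kernel is
\[
H(u,u')=\int\frac{\Expc_x[\phi_1(t-x^\top u)\,\phi_1(t-x^\top u')]}{\phi_\tau(t)}\,dt ,
\]
where $\phi_\tau$ is the $\cN(0,\tau^2)$ density and $x\sim\cN(0,I)$.

The numerator is the density at $(t,t)$ of a centered Gaussian pair with variances $1+\|u\|^2$, $1+\|u'\|^2$ and covariance $\langle u,u'\rangle$. Put $\alpha=\tau^2-1-\|u\|^2$ and $\alpha'=\tau^2-1-\|u'\|^2$. Both lie in $[0,2\eta\tau^2]$. Integrating in $t$ gives
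\[
H(u,u')=\frac{\tau^2}{\sqrt{(\tau^2-\langle u,u'\rangle)^2-\alpha\alpha'}} .
\]
Since $\tau^2-\langle u,u'\rangle\ge1+(\alpha+\alpha')/2$, the radicand is at least one. So the integral converges and $H\le\tau^2=e^{o(n)}$.

If $|U\cap U'|<x_0k_0$, then $\langle u,u'\rangle\le x_0\tau^2$. By Lemma~\ref{lem:overlap},
\[
\Expc[H^q]\le\big((1-x_0)^2-4\eta^2\big)^{-q/2}+e^{-c'n+o(n)} .
\]
Let $n\to\infty$ and then $x_0\to0$. The expected divergence tends to zero, and hence so does the total variation distance.
\end{proof}

\begin{lemma}\label{lem:pairs}
Draw $\bn$ from (P0) or (P1), and draw $\Pn$ uniformly. If $\snr\gtrsim n^4\tau^2$, every estimator satisfies $\Prob(\dH(\widehat\Pi,\Pn)\le D)\le F_D(\snr/\tau^2)+o(1)$.
\end{lemma}

\begin{proof}
Since the noise is exchangeable, we may write $y=\Pn y^\circ$ with $y^\circ=\sqrt{\snr}\,z+f$. Under (P0), $z=X\bn/\sqrt{\snr}$ and $f=w$. Under (P1), $z$ is the first column of $X$, and $f$ follows the hidden-signal model on the other columns. In both cases $z$ is a standard Gaussian vector known to the observer.

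Put $t=\tau/\sqrt{\snr}=O(n^{-2})$ and fix $M>0$. Call $\{i,j\}$ \emph{close} if $|z_i-z_j|\le Mt$. The expected number of close pairs is $O(1)$, and two of them intersect with probability $O(n^3t^2)=o(1)$. We condition on $z$ and assume that they are disjoint.

Generate $\Pn$ as $\Pi_0\Pi_1$, where $\Pi_0$ is uniform and $\Pi_1$ swaps each close pair independently with probability $1/2$. Reveal $\Pi_0$. An estimator yields a decision on each close pair: declare it unswapped if $\Pi_0^\top\widehat\Pi$ fixes at least one of its indices, and swapped otherwise. A wrong decision means that both indices are mismatched. So $\dH(\widehat\Pi,\Pn)$ is at least twice the number of wrong decisions.

On the close pairs, replace $f_i$ by $\tau\xi_i$, with $\xi$ an independent standard Gaussian vector. Under (P0) this leaves the law unchanged. Under (P1) it changes probabilities by $o(1)$, by Lemma~\ref{lem:tv} and tightness of the number of close pairs.

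After this replacement the swaps are independent given the data. On each pair, the likelier option matches the larger response with the larger $z_i$. The number of wrong decisions of any rule therefore stochastically dominates that of this sorting rule. The sorting rule errs exactly on the close pairs that $z$ and $z+t\xi$ order differently. By Lemma~\ref{lem:inv},
\[
\Prob(\dH(\widehat\Pi,\Pn)\le D)\le\Prob(\Inv(t)\le D/2)+\frac{n^2t}M+o(1)=F_D(\snr/\tau^2)+\frac{n^2t}M+o(1).
\]
Let $M\to\infty$.
\end{proof}

\section{Analysis of the ML Estimator}\label{app:ml}

\subsection{Notation}

Relabeling the responses, we take $\Pn=I$. For uniformity it suffices to treat an arbitrary sequence of signals. We may take $\snr=\|\bn\|^2/\sigma^2$, since increasing $\snr$ preserves the hypotheses of both theorems and does not weaken their conclusions.

Fix a set $T\supseteq\supp(\bn)$ of size $k$, and put
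\[
s^2=\|\bn\|^2+\sigma^2,\qquad z=y/s\sim\cN(0,I_n),\qquad
\varepsilon=\frac{1+n^{-1/4}}{\sqrt{\snr}},\qquad r_\Pi=\frac{\dist(\Pi z,\spn z)}{\|z\|}.
\]
Concentration of $\|w\|$ and $\|y\|$ gives, w.h.p.,
\begin{equation}\label{eq:norms}
\|w\|\le\varepsilon\|y\|\le(1+o(1))\sigma\sqrt n .
\end{equation}
Call $(\Pi,S)$ \emph{feasible} if $\dist(\Pi y,\spn X_S)\le\|w\|$. The pair $(I,T)$ is feasible, and hence so is $(\widehat\Pi_{\ml}^\top,\widehat S_{\ml})$.

Let $K\to\infty$ with $K\le n^{1/8}$. Call $\Pi$ \emph{far} if $r_\Pi>K/n$, \emph{near} if $r_\Pi\le1/(Kn)$, and \emph{intermediate} otherwise.

\subsection{Proof of Theorem~\ref{thm:mlloc}}

\begin{proof}
Let $K$ grow so slowly that $n\varepsilon\sqrt\Lambda\le K^{-3}$. Apply Lemma~\ref{lem:excl} to the family of all supports. W.h.p., $\Pi=\widehat\Pi_{\ml}^\top$ has $r_\Pi\le2\varepsilon\sqrt\Lambda$. Lemma~\ref{lem:count}(b) then gives $\|\Pi y-y\|\le2\sqrt2\,\varepsilon\sqrt\Lambda\,\|y\|$, which implies the claim.
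\end{proof}

\subsection{Proof of Theorem~\ref{thm:mlsupp}}

\begin{proof}
Choose $K$ with $K^{10}\le\max(\rho_1,\rho_2)$. We show that w.h.p.\ no feasible pair has $S\ne T$. Lemma~\ref{lem:excl}(a) excludes far permutations.

For $1\le j\le k$, the number of supports with $|S\setminus T|=j$ is at most
\begin{equation}\label{eq:Nj}
2^k(ep/j)^j\le(2e)^kN^{j/k},
\end{equation}
because $(ek/j)^j\le e^k$ and $(p/k)^k\le N$. Put $d(\Pi,S)=\dist(\Pi y,\spn X_{S\cap T})$. The columns $X_{S\setminus T}$ are independent of $(X_T,w)$, so Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:F2}
\Prob\big((\Pi,S)\text{ is feasible}\mid X_T,w\big)\le e^\chi\Big(\frac{\|w\|}{d(\Pi,S)}\Big)^{n-k}.
\end{equation}
We condition on $(X_T,w)$. We assume \eqref{eq:norms}, the conclusions of Lemma~\ref{lem:count}, and \eqref{eq:iso} for the matrix $[X_T,w/\sigma]$ with up to $\lceil8nK^{-1/4}\rceil$ rows removed. These events depend only on $(X_T,w)$ and hold w.h.p.

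\smallskip\noindent\textbf{Step I: near permutations.}
Keeping only the rows that $\Pi$ fixes, we get
\begin{equation}\label{eq:dnear}
d(\Pi,S)^2\ge(1-o(1))\,n\sigma^2(1+ja^2).
\end{equation}
There are $e^{o(n)}$ near permutations. By \eqref{eq:Nj} and \eqref{eq:F2}, the expected number of feasible pairs with $\Pi$ near and $S\ne T$ is at most
\[
e^{o(n)}\sum_{j=1}^ke^{-(n-k)g(j)/2},\qquad g(j)=\log(1+ja^2)-\frac jk\log\Lambda .
\]
The function $g$ is concave, and $g(k)=\log\rho_2\ge c$. For $k\ge2$, the inequality $\Lambda\le1+ka^2$ gives
\[
g(1)\ge\log(1+a^2)-\tfrac12\log(1+2a^2)\ge\tfrac12\log\Big(1+\frac{a_0^4}{1+2a_0^2}\Big).
\]
So $g$ is bounded below on $[1,k]$ by a positive constant, and the expected number tends to zero.

\smallskip\noindent\textbf{Step II: intermediate permutations.}
If $n\varepsilon\sqrt\Lambda\le K^{-3}$, Lemma~\ref{lem:excl}(b) excludes them. Otherwise, $\Gamma\ge(n/e)^2\Lambda$ gives
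\[
K^{-3}<n\varepsilon\sqrt\Lambda\le3/\sqrt{\rho_1}\le3 .
\]
Thus $\rho_1\le9K^6$, and therefore $\rho_2\ge K^{10}$.

Let $\cS$ be the family of supports with $j\le k/2$. By \eqref{eq:Nj}, $|\cS|^{2/(n-k)}\le(1+o(1))\sqrt\Lambda$. Since $\snr\gtrsim n^4$, we have $n\varepsilon=O(1/n)$, so
\[
n\varepsilon\,|\cS|^{1/(n-k)}\lesssim\big(n\varepsilon\cdot n\varepsilon\sqrt\Lambda\big)^{1/2}=O(n^{-1/2})=o(K^{-3}).
\]
Lemma~\ref{lem:excl}(b) excludes intermediate permutations for these supports.

For $j>k/2$ we have $1+ja^2\ge K^{10}\Lambda/2$. By \eqref{eq:dnear} with $\Pi=I$, this gives $d(I,S)\ge\frac12\sigma K^5\sqrt{n\Lambda}$. For intermediate $\Pi$, Lemma~\ref{lem:count}(b) and \eqref{eq:norms} give
\[
\|\Pi y-y\|\le\sqrt2\,\frac Kn\|y\|\le\sqrt2\,K^4\sqrt\Lambda\,\varepsilon\|y\|\le2\sigma K^4\sqrt{n\Lambda}.
\]
By the triangle inequality, $d(\Pi,S)\ge K^4\sqrt\Lambda\,\|w\|$. There are at most $K^n$ intermediate permutations. By \eqref{eq:F2}, the expected number of the remaining feasible pairs is at most
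\[
K^nNe^\chi(K^4\sqrt\Lambda)^{-(n-k)}=e^\chi K^{n-4(n-k)}\to0 .\qedhere
\]
\end{proof}

\subsection{Supporting lemmas for Section~\ref{sec:ml}}

\begin{lemma}\label{lem:count}
W.h.p.\ the vector $z$ has the following properties.
\begin{enumerate}
\item[(a)] For all $r\ge K/n$, we have $\#\{\Pi:r_\Pi\le r\}\le n!\,r^{n-1}e^{o(n)}$. In particular, at most $K^n$ permutations are not far.
\item[(b)] If $\Pi$ is not far, then $\|\Pi z-z\|\le\sqrt2\,r_\Pi\|z\|$.
\item[(c)] There are $e^{o(n)}$ near permutations, and each moves at most $8nK^{-1/4}$ indices.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $n/2\le\|z\|^2\le2n$ and $|\sum_iz_i|>K$, since both hold w.h.p.

\smallskip\noindent\textbf{(a)} We use the method of types \citep[Chapter 11]{CT}. Partition $\RR$ into bins of length $h=\sqrt K/n$. The \emph{pattern} of a vector lists the bin of each coordinate, and its \emph{histogram} counts the coordinates in each bin. Let $g\sim\cN(0,I_n)$ be independent of $z$. Let $q(z)$ be the probability, given $z$, that $g$ has the same histogram as $z$.

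The mean of $-\log q(z)$ is the entropy of the histogram. A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$. If $\mu_j$ is the expected count of bin $j$, subadditivity gives
\[
\Expc[-\log q(z)]\le2\sum_j\sqrt{\mu_j}\le C\sqrt{n/h}=CnK^{-1/4}.
\]
By Markov's inequality, $q(z)\ge\exp(-nK^{-1/8})$ w.h.p. Fix such a $z$.

For uniform $\Pi$, the pattern of $\Pi z$ is uniform among the patterns with the histogram of $z$. The same is true of the pattern of $g$, conditionally on $g$ having that histogram. Hence
\[
\frac{\#\{\Pi:r_\Pi\le r\}}{n!}\le\frac{\Prob(g\text{ has the pattern of some }\Pi z\text{ with }r_\Pi\le r)}{q(z)} .
\]
On the event in the numerator, $\|g-\Pi z\|\le h\sqrt n\le2h\|z\|$. The sine of the angle between $g$ and $z$ is then at most $(r+2h)/(1-2h)=(1+o(1))r$, uniformly in $r\ge K/n$. By Lemma~\ref{lem:sub} with $V=\{0\}$ and $j=1$, this has probability at most $e^{o(n)}r^{n-1}$. The second assertion follows from $n!=(n/e)^ne^{o(n)}$.

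\smallskip\noindent\textbf{(b)} Since $\|\Pi z\|=\|z\|$, one of $\|\Pi z-z\|$ and $\|\Pi z+z\|$ is at most $\sqrt2\,r_\Pi\|z\|\le2K/\sqrt n$. It cannot be the second, because $\|\Pi z+z\|\ge2|\sum_iz_i|/\sqrt n>2K/\sqrt n$.

\smallskip\noindent\textbf{(c)} Put $\Psi=\sum_i\log\sum_j\exp(-Kn^2(z_i-z_j)^2)$, a sum of nonnegative terms. Using $\log(1+x)\le x$, we get $\Expc\Psi\le n^2(1+4Kn^2)^{-1/2}\le n/\sqrt K$. So $\Psi\le nK^{-1/4}$ w.h.p.

By (b), a near permutation has $Kn^2\|\Pi z-z\|^2\le4n/K$. The number of near permutations is therefore at most
\[
e^{4n/K}\sum_\Pi e^{-Kn^2\|\Pi z-z\|^2}\le e^{4n/K+\Psi}=e^{o(n)} .
\]
For a near $\Pi$, at most $4n/K$ indices have $Kn^2((\Pi z)_i-z_i)^2>1$. Every other moved index contributes at least $\log(1+1/e)>1/4$ to $\Psi$. So at most $4n/K+4\Psi\le8nK^{-1/4}$ indices move.
\end{proof}

\begin{lemma}\label{lem:excl}
Assume $\liminf\rho_1>1$. Let $\cS$ be a nonempty deterministic family of supports of size $k$, and put $\lambda=|\cS|^{1/(n-k)}$. W.h.p.\ the following hold.
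\begin{enumerate}
\item[(a)] No feasible pair has a far permutation.
\item[(b)] If $n\varepsilon\lambda\le K^{-3}$, every feasible pair with $S\in\cS$ has $r_\Pi\le2\varepsilon\lambda$. In particular, its permutation is near.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $X-z\beta^{\natural\top}/s$ is independent of $z$. Its rows are i.i.d.\ centered Gaussian with the positive definite covariance $I-\bn\beta^{\natural\top}/s^2$. For each $S$, it follows that $\spn X_S\subseteq\spn z+\spn G$, where $G$ is an $n\times k$ standard Gaussian matrix independent of $z$. With $d=n-k-1$, Lemma~\ref{lem:sub} gives, for $r_\Pi>0$,
\begin{equation}\label{eq:F1}
\Prob\big(\dist(\Pi y,\spn X_S)\le\varepsilon\|y\|\ \big|\ z\big)\le e^\chi(\varepsilon/r_\Pi)^{d}.
\end{equation}
Under \eqref{eq:norms}, every feasible pair satisfies the event in \eqref{eq:F1}. So it suffices to sum \eqref{eq:F1} over the pairs to be excluded, for a fixed $z$ as in Lemma~\ref{lem:count}.

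\smallskip\noindent\textbf{(a)} List all permutations in order of increasing $r_\Pi$. If the $i$th is far, then $i\le n!\,e^{o(n)}r_\Pi^{d}$, since $r_\Pi\le1$. Hence
\[
\sum_{\Pi\text{ far}}r_\Pi^{-d}\le n!\,e^{o(n)}\sum_{i\le n!}\frac1i=n!\,e^{o(n)} .
\]
The sum of \eqref{eq:F1} over far $\Pi$ and all $S$ is thus at most $e^{o(n)}n!\,N\varepsilon^d=e^{o(n)}(\varepsilon\sqrt\Gamma)^d$. This tends to zero because $\limsup\varepsilon\sqrt\Gamma<1$.

\smallskip\noindent\textbf{(b)} We have $|\cS|=\lambda^{d+1}=e^{o(n)}\lambda^d$. The intermediate permutations contribute at most
\[
e^{o(n)}K^n(Kn\varepsilon\lambda)^d\le e^{o(n)}K^{n-2d}\to0 .
\]
The near permutations with $r_\Pi>2\varepsilon\lambda$ contribute at most $e^{o(n)}2^{-d}\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
Take $\Pn=I$, and let $T,s,z$ be as in Appendix~\ref{app:ml}. The claim is trivial if $\snr/(n^4\Lambda)\to0$, so assume $\snr\gtrsim n^4\Lambda$.

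\smallskip\noindent\textbf{Step I: the held-out set depends only on $y$.}
Let $\cJ_0$ and $\cI_0$ be defined as in Stage I, with $y$ in place of $\bar y$. Theorem~\ref{thm:mlloc} applies, since $\Gamma\le n^{2+o(1)}\Lambda$. It gives $\|\bar y-y\|\le Ln^{-2}\|y\|$ w.h.p.

On this event, every index moved by $\widehat\Pi_{\ml}$ lies in $\cJ_0$. Hence $\cJ=\cJ_0$ and $\bar y^{\cI}=y^{\cI_0}$. The output then coincides with that of Stages II and III run with $\bar y=y$. We analyze this version of the algorithm from now on.

If $\|z\|\le2\sqrt n$, each $i\in\cJ$ has some $j\ne i$ with $|z_i-z_j|\le2Ln^{-3/2}$. The expected number of such $i$ is at most $2L\sqrt n=o(m)$. So $|\cJ|\le m$ w.h.p., and Lemma~\ref{lem:est} gives, w.h.p.,
\begin{equation}\label{eq:err}
\sigma^2+\|\widetilde\beta-\bn\|^2\le\Lambda'\sigma^2 .
\end{equation}

\smallskip\noindent\textbf{Step II: sorting.}
The vector $\widetilde\beta$ is a function of $(y,X^{\cI})$. Given these, the rows $x_i$ with $i\in\cJ$ are independent, with laws $\cN(z_i\bn/s,\ I-\bn\beta^{\natural\top}/s^2)$. Consequently
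\[
x_i^\top\widetilde\beta=\mu z_i+\omega\xi_i\quad(i\in\cJ),\qquad
\mu=\frac{\langle\bn,\widetilde\beta\rangle}s,\qquad \omega=\big(\|\widetilde\beta\|^2-\mu^2\big)^{1/2},
\]
where the $\xi_i$ are conditionally i.i.d.\ $\cN(0,1)$. Complete $\xi$ with fresh variables to a standard Gaussian vector in $\RR^n$. This vector is independent of $z$.

We have $(s-\mu)^2+\omega^2=\sigma^2+\|\widetilde\beta-\bn\|^2$ and $s\ge\sigma\sqrt{\snr}$. So \eqref{eq:err} implies $\mu>0$ and
\[
\frac\omega\mu\le t:=\frac{\sqrt{\Lambda'}}{\sqrt{\snr}-\sqrt{\Lambda'}}=(1+o(1))\sqrt{\Lambda/\snr}.
\]
An index is mismatched only if its rank within $\cJ$ differs between $z$ and $z+(\omega/\mu)\xi$. It then belongs to an inverted pair. Thus, w.h.p., $\dH(\widehat\Pi,I)\le2\Inv(\omega/\mu)\le2\Inv(t)$. Lemma~\ref{lem:inv} completes the proof.
\end{proof}

\subsection{Supporting lemma for Section~\ref{sec:alg}}

\begin{lemma}\label{lem:est}
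The point $\widetilde\beta$ of Stage II exists and is a measurable function of the data. Suppose that $\bar y=y=X\bn+w$, and that $\cI$ is a function of $y$ with $|\cI|\ge n-m$ w.h.p. Then \eqref{eq:err} holds w.h.p.
\end{lemma}

\begin{proof}
\textbf{Existence.} Any two dominant triples satisfy \eqref{eq:dom}, by the definition applied to the one with the larger $\varsigma$. We use the classical argument behind the theorem of \citet{Kir}.

Take finitely many dominant triples, with centers $b_i$ and squared radii $R_i^2=(\Lambda'-1)\varsigma_i^2$. Let $v$ minimize $\max_i(\|v-b_i\|^2-R_i^2)$. By optimality, $v$ is a convex combination $\sum_i\alpha_ib_i$ of centers at which the maximum is attained. The minimum value therefore equals
\[
\sum_i\alpha_i\big(\|v-b_i\|^2-R_i^2\big)=\frac12\sum_{i,j}\alpha_i\alpha_j\big(\|b_i-b_j\|^2-R_i^2-R_j^2\big)\le0 .
\]
So any finitely many of the balls meet, and by compactness all of them do. The intersection is closed and convex, so it has a unique point of least norm. (With no dominant triple, this point is $0$.) It is a semialgebraic function of the data, hence measurable.

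\smallskip\noindent\textbf{Accuracy.} It suffices to show that $(T,\bn,\sigma)$ is dominant w.h.p. It is admissible w.h.p., by \eqref{eq:iso} for $[X_T,w/\sigma]$.

Condition on $(X_T,w)$, which determines $y$ and $\cI$. Assume admissibility of this triple and $|\cI|\ge n-m$. By Lemma~\ref{lem:sub} and a union bound, except with probability $Ne^\chi\vartheta^{-(n-m-k)}=1/n$, every $S$ satisfies
\[
\dist(y^{\cI},\spn X^{\cI}_{S\cap T})\le\vartheta\,\dist(y^{\cI},\spn X^{\cI}_S).
\]
Let $(S,b,\varsigma)$ be admissible, and let $v$ be $\bn$ with its entries outside $S$ set to zero. By \eqref{eq:adm} for the two triples, the square of the left side is at least $(1-\delta)n(\sigma^2+\|\bn-v\|^2)$. The square of the right side is at most $\vartheta^2(1+\delta)n\varsigma^2$. Hence
\[
\sigma^2+\|\bn-v\|^2\le\kappa\vartheta^2\varsigma^2\le\Lambda'\varsigma^2 .
\]
The vector $v$ is supported on both $S$ and $T$. Applying \eqref{eq:adm} at $v$ for both triples gives
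\[
\varsigma^2+\|b-v\|^2\le\kappa\big(\sigma^2+\|\bn-v\|^2\big)\le\Lambda'\varsigma^2 .
\]
The vectors $b-v$ and $\bn-v$ have disjoint supports. Adding the two bounds, we obtain for $\varsigma\le\sigma$
\[
\|b-\bn\|^2\le2\Lambda'\varsigma^2-\varsigma^2-\sigma^2\le(\Lambda'-1)(\sigma^2+\varsigma^2).\qedhere
\]
\end{proof}

\section{Facts from Probability}

The quantities $\chi$ and $\delta(\cdot)$ are defined in \eqref{eq:chi}.

\begin{lemma}\label{lem:sv}
An $n'\times d$ standard Gaussian matrix with $d\le n'$ has all its singular values within $\sqrt d+t$ of $\sqrt{n'}$, with probability at least $1-2e^{-t^2/2}$. Consequently, if $W$ is $n\times(k+1)$ standard Gaussian and $1\le m=o(n)$, then w.h.p.
\begin{equation}\label{eq:iso}
\Big|\frac1n\|W^{\cI}v\|^2-\|v\|^2\Big|\le\delta(m)\|v\|^2\qquad\text{for all $v$ and all $\cI$ with $|\cI|\ge n-m$.}
\end{equation}
\end{lemma}

\begin{proof}
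The first statement is Theorem II.13 of \citet{DS}. For the second, take $t=2\sqrt{m\log(en/m)}$ and a union bound over the at most $(en/m)^m$ sets $\cI$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $V\subseteq\RR^{n'}$ be a fixed subspace of dimension $\ell$, and fix $v\notin V$. Let $G$ be $n'\times j$ standard Gaussian, with $j\le k$ and $\ell+j<n'\le n$. For every $t>0$,
\[
\Prob\big(\dist(v,V+\spn G)\le t\dist(v,V)\big)\le e^\chi\,t^{\,n'-\ell-j}.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Otherwise put $d_1=n'-\ell$ and $d_2=d_1-j$. The ratio of the two distances is the length of the projection of a unit vector in $\RR^{d_1}$ onto a uniformly random subspace of dimension $d_2$. For $t^2<d_2/d_1$, Lemma 2.2(a) of \citet{DG} bounds the probability by
\[
\Big(\frac{t^2d_1}{d_2}\Big)^{d_2/2}\Big(\frac{(1-t^2)d_1}{j}\Big)^{j/2}\le t^{d_2}\Big(\frac{en}j\Big)^{j/2}\le e^\chi t^{d_2}.
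\]
For $t^2\ge d_2/d_1$, the last expression is at least one.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $z,\xi$ be independent standard Gaussian vectors in $\RR^n$. Let $\Inv(t)$ count the pairs $\{i,j\}$ that are \emph{inverted}, that is, ordered differently by $z$ and $z+t\xi$.
\begin{enumerate}
\item[(a)] $\Inv(t)$ is nondecreasing in $t\ge0$.
\item[(b)] The expected number of inverted pairs with $|z_i-z_j|>Mt$ is at most $n^2t/M$.
\item[(c)] If $t=O(n^{-2})$, then $\Inv(t)$ is within $o(1)$ of $\mathrm{Poisson}(n^2t/(2\pi))$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
An inverted pair stays inverted when $t$ increases, which gives (a). An inversion requires $|z_i-z_j|\le t|\xi_i-\xi_j|$, and $\Prob(|z_i-z_j|\le x)\le x$. So a given pair is counted in (b) with probability at most $t\,\Expc[|\xi_i-\xi_j|1_{\{|\xi_i-\xi_j|>M\}}]\le2t/M$.

For (c), we use Theorem 1 of \citet{AGG}. Suppose that each indicator $Y_\alpha$ is independent of the family of indicators outside a neighborhood $B_\alpha\ni\alpha$. Then the total variation distance from $\sum_\alpha Y_\alpha$ to the Poisson law with the same mean is at most a constant times
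\[
\sum_\alpha\sum_{\alpha'\in B_\alpha}\Expc Y_\alpha\,\Expc Y_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\Expc[Y_\alpha Y_{\alpha'}] .
\]
Take as neighbors the pairs that share an index. By rotation invariance, a pair is inverted with probability $\arctan(t)/\pi$. Two distinct neighbors are both inverted with probability $O(t^2)$, as one sees by conditioning on $\xi$ and on the shared coordinate of $z$. The bound is therefore $O(n^3t^2)=o(1)$, and the mean is $\binom n2\arctan(t)/\pi=n^2t/(2\pi)+o(1)$.
\end{proof}

\end{document}
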